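# Sharp Dimension Limits for Nested Quantile Regressions with Arbitrary Nuisance Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed screening method of Zhang et al. (2023) compares the losses of nested quantile regressions with up to $q\approx n/\log n$ covariates, although its theory needs a much smaller $q$. We study how large $q$ can be when the design already in the model is arbitrary. The errors are i.i.d., with a density of bounded variation that is continuous and positive at the target quantile. The new covariate is a linear combination of the old ones plus independent, centered i.i.d. noise of finite variance.

At every level $\tau\ne1/2$, each of three properties holds for all designs if and only if $q\,E\min(|\varepsilon|,n)=o(n)$. These are consistency in measure of the fitted values, the chi-square limit of the loss difference, and the oracle normal limit of the new coefficient. For Cauchy errors the condition is $q=o(n/\log n)$, and an explicit design breaks all three properties at $q\sim n/\log n$. At the median the logarithm disappears: $q=o(n)$ is necessary and sufficient for symmetric errors with tails $O(1/t)$. We also bound the null loss differences for arbitrary added covariates, sharply up to constants when $\tau\neq1/2$.

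**Keywords:** Cauchy errors, high-dimensional quantile regression, regression rank scores, variable screening, Wilks phenomenon.

## 1 Introduction

Quantile regression is often chosen because it tolerates heavy tails. In fixed dimension with negligible leverages, the limit laws of the estimator and of the loss-difference statistic depend on the error law only through its density at the target quantile (Koenker and Bassett, 1982 [9]; Pollard, 1991 [14]). Screening methods apply the same statistic along long sequences of nested models, where that theory no longer applies.

In the method of Zhang et al. (2023) [17], each machine holds $n$ observations and orders the covariates. It computes the minimal check loss $QL_k$ of the first $k\le q$ of them, and stops when $QL_{k-1}-QL_k$ is small. Their Theorem 3 states that, once the $s$ important variables have entered, these differences are $o_p(\sqrt n)$ and have a scaled chi-square limit. For bounded $s$ and rows of norm about $\sqrt q$, its hypotheses force $q=o(n^{1/4})$ for the first conclusion and $q=o(n^{1/7})$ for the second. The implementation nevertheless takes $q\approx n/\log n$, and the simulations include Cauchy errors at $\tau=0.3$ and $\tau=0.5$.

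Existing results do not cover this range for general designs. The distribution theory of Welsh (1989) [15], He and Shao (2000) [7] and Jacobson et al. (2026) [8] assumes regular designs and keeps $q$ below $n^{1/3}$. Proportional dimension has been reached for Gaussian designs [4], and for smooth losses with regular fixed designs [10]. For errors without moments, d'Orsi et al. (2021) [2] prove consistency of the Huber estimator when $q=o(n)$, provided the errors are symmetric and the column space contains no nearly sparse vector. Madrid Padilla and Chatterjee (2022) [11] allow arbitrary designs, but constrain the $\ell_1$ norm of the coefficients. The interaction of leverage and tails in $L_1$ regression was studied at fixed sample size by He et al. (1990) [6] and Ellis and Morgenthaler (1992) [3].

It is natural to ask whether $q\approx n/\log n$ can be justified with no condition on the current design, and whether the tails remain irrelevant. The answer depends on both the tails and the quantile level. Under Conditions 1 and 2 below, our contributions are as follows.

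(1) For every design, the null loss differences sum to $O_p(q)$ if the errors have a mean, and to $O_p(q\log q)$ if they are Cauchy. For $\tau\ne1/2$, a single step can attain these orders. This part does not need Condition 2.

(2) For $\tau\neq1/2$, the classical limits hold for all designs exactly when $q\,E\min(|\varepsilon|,n)=o(n)$. Thus $q\approx n/\log n$ is valid for errors with a mean, while for Cauchy errors it is precisely the order at which validity is lost.

(3) For $\tau=1/2$ and symmetric errors with tails $O(1/t)$, including the Cauchy law, the exact condition is $q=o(n)$.

To our knowledge, these are the first necessary and sufficient growth conditions for these limits over arbitrary designs. Our assumptions and those of [17] are not nested, since we restrict the added covariate and leave all the others free. Our counterexamples are fixed designs with leverage points, so they do not contradict Theorem 3 of [17].

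Section 2 describes the statistics and the extremal design. Section 3 states the theorems, Section 4 treats Student and Cauchy errors, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Nested loss differences

Fix $\tau\in(0,1)$, and write $\psi(x)=\tau-1\{x\le0\}$ and $\rho(x)=x\psi(x)$. A design enters only through its column space $V\subset\mathbb R^n$. Define

$$Q_V(y)=\min_{u\in V}\sum_{i=1}^n\rho(y_i-u_i).\tag{1}$$

Suppose the current model contains all important variables, so that $Y=u^*+\varepsilon$ with $u^*\in V$. By equivariance we may take $u^*=0$. A minimizer $\hat u$ in (1) at $y=\varepsilon$ is then the error in the fitted values.

Now add a covariate $v+z$, with $v\in V$. Let $\hat\beta$ be its fitted coefficient, and let

$$\Delta=Q_V(\varepsilon)-Q_{V+\mathbb Rz}(\varepsilon).$$

This is the difference $QL_{k-1}-QL_k$ of [17]. With $f$ the error density, we consider three properties of a sequence of spaces $V_n$.

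- **(C)** $\ n^{-1}\sum_i\min(|\hat u_i|,1)\to0$ in probability.
- **(W)** $\ 2f(0)\Delta/\{\tau(1-\tau)\}\xrightarrow{d}\chi^2_1$.
- **(N)** $\ \sqrt n\,\hat\beta\xrightarrow{d}N\big(0,\tau(1-\tau)/f(0)^2\big)$.

Properties (C) and (N) are required for every measurable choice of minimizer. By equivariance, (N) also describes the estimation error of a nonzero coefficient.

### 2.2 An anchor-and-pool design

Replacing $(\varepsilon,\tau)$ by $(-\varepsilon,1-\tau)$ allows us to assume $\tau\le1/2$ in all constructions. For $\ell\in\{1,2\}$, the design $\mathbb X_\ell(k,b)$ has $k$ columns and two kinds of rows:

- for each $j\le k$, it has $\ell$ *anchor rows* equal to the $j$th unit vector;
- it has $b$ *pooled rows* equal to $(\gamma/b)(1,\dots,1)$.

Any remaining rows are zero. We use $\ell=2$ only when $\tau<1/2$. The constant $\gamma\in(0,1)$ satisfies

$$\gamma(1-\tau)<\tau\quad(\ell=1),\qquad \gamma(1-\tau)<\min(2\tau,1-2\tau)\quad(\ell=2).\tag{2}$$

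When both designs are used, they share the same $\gamma$.

Under (2), each coefficient is fitted by the smallest of its anchor responses, and the pooled rows receive a multiple of the sum of these fits. The anchors are incidental parameters in the sense of Neyman and Scott (1948) [13]; compare the one-way layout in [10, Section 3.3.4]. The minimum of two errors is skewed even if the errors are symmetric, so its large values accumulate instead of cancelling.

## 3 Theoretical Results

**Condition 1.** The $\varepsilon_i$ are i.i.d. from a fixed distribution $F$ with $F(0)=\tau$. Its density $f$ has bounded variation on $\mathbb R$, and is continuous and positive at $0$.

**Condition 2.** The $z_i$ are i.i.d. from a fixed law with mean $0$ and variance $1$, and are independent of $\varepsilon$.

Condition 1 covers normal, exponential and Student errors, centered at their $\tau$-quantile. Condition 2 holds, after rescaling, for nondegenerate centered normal covariates with any covariance, entered in an order fixed in advance. The tails enter through the truncated mean

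$$m(t)=E\min(|\varepsilon_1|,t).$$

Positive constants $c$ and $C$ depend only on $F$ and $\tau$.

### 3.1 The size of the null loss differences

**Theorem 1.** *Assume Condition 1. Let $3\le q\le n$ and $t\ge1$.*

*(i) For all subspaces $V\subset V'\subset\mathbb R^n$ with $\dim V'\le q$,*
$$E\min\{Q_V(\varepsilon)-Q_{V'}(\varepsilon),\,t\}\le C\min\{t,\,q\,m(t)\}.$$

*(ii) If $\tau\ne1/2$, there are such subspaces with $\dim V'=\dim V+1$ for which the left side is at least $c\min\{t,q\,m(t)\}$.*

Take $t=\sqrt n$. The null differences then sum to $o_p(\sqrt n)$ whenever $q\,m(\sqrt n)=o(\sqrt n)$. This means $q=o(\sqrt n)$ for errors with a mean, and $q=o(\sqrt n/\log n)$ for Cauchy errors. For $\tau\ne1/2$, no weaker condition gives the $o_p(\sqrt n)$ conclusion of [17, Theorem 3(ii)] for all designs.

If the errors are independent of the covariates, part (i) applies conditionally to any ordering computed from the covariates and from other machines. This includes the projection ordering of [17] on every machine except the first.

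### 3.2 The exact dimension limit away from the median

Let $1\le q_n\le n$. A property holds *universally up to $q_n$* if it holds for every sequence with $\dim V_n\le q_n$ and every law in Condition 2. Such convergence is uniform in $V_n$, so it extends to random designs independent of $(\varepsilon,z)$.

**Theorem 2.** *Assume Conditions 1 and 2.*

*(i) For every $\tau$, properties (C), (W) and (N) hold universally up to $q_n$ if*
$$q_n\,m(n)=o(n).\tag{3}$$

*(ii) If $\tau\ne1/2$ and (3) fails, there is a sequence with $\dim V_n\le q_n$ for which all three fail, with $z_i$ standard normal.*

### 3.3 The median

**Theorem 3.** *Assume Conditions 1 and 2, and let $\tau=1/2$.*

*(i) If any one of (C), (W), (N) holds universally up to $q_n$, then $q_n=o(n)$ and $q_nP(|\varepsilon_1|>n)\to0$.*

*(ii) Suppose $F$ is symmetric and $\sup_{t>0}tP(|\varepsilon_1|>t)<\infty$. Then each of (C), (W), (N) holds universally up to $q_n$ if and only if $q_n=o(n)$.*

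Part (ii) needs a different method from Theorem 2(i), which rests on the total loss reduction being $o_p(n)$. With Cauchy errors, $q$ dummy variables already reduce the loss by order $q\log q$, which may exceed $n$. We instead compare the fits from two coupled samples and show that they nearly agree. A spectral gap then shows that the fitted values are nearly deterministic, and symmetry forces them to vanish.

## 4 Examples

### 4.1 Student errors

Let the errors be Student $t_\nu$ variables centered at their $\tau$-quantile. Then $P(|\varepsilon_1|>n)\asymp n^{-\nu}$, and $m(n)$ has order $1$, $\log n$ or $n^{1-\nu}$ according as $\nu>1$, $\nu=1$ or $\nu<1$. Theorems 2 and 3 settle every case.

**Table 1.** Necessary and sufficient condition for each of (C), (W), (N) to hold universally.

| | $\nu>1$ | $\nu=1$ (Cauchy) | $0<\nu<1$ |
|---|---|---|---|
| $\tau\ne1/2$ | $q=o(n)$ | $q=o(n/\log n)$ | $q=o(n^\nu)$ |
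| $\tau=1/2$ | $q=o(n)$ | $q=o(n)$ | $q=o(n^\nu)$ |

### 4.2 An explicit failure at $q\sim n/\log n$

The next example uses the quantile level, error law and model size of [17].

**Proposition 1.** *Let $\tau=0.3$, let the errors be standard Cauchy centered at their $\tau$-quantile, and let the $z_i$ be standard normal. Take $\mathbb X_2(q,n-2q)$ with $\gamma=1/2$ and $q\sim n/\log n$. Then the common fitted error of the $n-2q$ pooled rows tends to $-1/\pi$ in probability. The statistic in (W) converges to $\kappa\chi_1^2$, where*
$$\kappa=\frac{f(0)\,E\psi^2(\varepsilon_1+1/\pi)}{f(-1/\pi)\,\tau(1-\tau)}\approx1.22,$$
*and the limiting variance in (N) is multiplied by $\kappa f(0)/f(-1/\pi)\approx1.67$.*

The Gram matrix here is $2I_q+\{4(n-2q)\}^{-1}\mathbf 1\mathbf 1^\top$, whose condition number tends to one. Every leverage is at most $1/2$. By Theorem 3, median regression with Cauchy errors on the same design has all three properties.

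## 5 Conclusion

Under Conditions 1 and 2, the chi-square calibration of nested quantile losses extends to arbitrary nuisance designs of dimension $o(n/m(n))$. Away from the median it extends no further. The tails, which play no role in the classical limits, therefore determine the admissible dimension. At the median we have the exact limit for errors with a mean, for symmetric errors with tails $O(1/t)$, and for all Student laws. For other laws at the median, a gap can remain between (3) and Theorem 3(i).

## A Technical Proofs

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $\hat u(y)$ for the minimizer in (1) of smallest Euclidean norm. Linear programming duality gives

$$Q_V(y)=\max\{a^\top y:\ a\in V^\perp\cap[\tau-1,\tau]^n\}.$$

Let $a(y)$ be the first optimal vertex in a fixed list. Its coordinates are centered regression rank scores [5]. We use three standard facts.

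- **(D1)** If $r=y-u$ for any minimizer $u$, then $a_i(y)=\psi(r_i)$ whenever $r_i\ne0$.
- **(D2)** The vector $a(y)$ is a subgradient of the convex function $Q_V$. Hence $a_i(y)$ is nondecreasing in $y_i$.
- **(D3)** If $y$ has a density, then almost surely no $u\in V$ agrees with $y$ in more than $\dim V$ coordinates.

For data $y,y'$ with dual solutions $a,a'$ and residuals $r,r'$, orthogonality to $V$ and (D1) give

$$\sum_i(a_i-a_i')(y_i-y_i')=\sum_i(a_i-a_i')(r_i-r_i')=\sum_i|a_i-a_i'|\,(|r_i|+|r_i'|).\tag{4}$$

Finally, put $D_V(y)=\sum_i\rho(y_i)-Q_V(y)$. For every dual feasible $a$,

$$D_V(y)\le\sum_i|y_i|\,|\psi(y_i)-a_i|,\quad\text{with equality at }a=a(y).\tag{5}$$

### A.1 Lemmas and Proofs

The first lemma is a leave-one-out stability argument in the spirit of [1]. Related links between dual variables and leave-one-out quantile fits appear in [4].

**Lemma 1.** *If the $\xi_i$ are i.i.d. uniform on $[-\tau,1-\tau]$, then $ED_V(\xi)\le\dim V$.*

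*Proof.* Fix all responses but the $i$th, and let $g(x)$ be the value of $\hat u_i$ when that response equals $x$.

Suppose $x>g(x)$ and $x'>g(x)$. The objectives for $x$ and $x'$ differ by a constant near the old solution. By convexity, that solution remains a minimizer and remains the one of smallest norm. Thus $g(x')=g(x)$. The same argument applies with both inequalities reversed. It follows that $g$ is the projection onto a closed interval $K$, which may be unbounded or a single point. Therefore

$$|g(\xi_i)-g(0)|\le\operatorname{Leb}(K\cap[-\tau,1-\tau])=P(\hat u_i=\xi_i\mid\xi_{-i}).$$

The map $u\mapsto E\rho(\xi_i-u)$ is minimized at $0$, and $\rho$ is 1-Lipschitz. Hence $E\{\rho(\xi_i)-\rho(\xi_i-\hat u_i)\}\le P(\hat u_i=\xi_i)$. Sum over $i$ and use (D3). ∎

**Lemma 2.** *Let the pairs $(\varepsilon_i,\varepsilon_i')$ be i.i.d. from a fixed law. Let $\dim V_n=o(n)$, and let $u,u'$ be arbitrary random elements of $V_n$. In any subsequential weak limit $(e,e',U,U')$ of $(\varepsilon_I,\varepsilon'_I,u_I,u'_I)$ on $\mathbb R^2\times[-\infty,\infty]^2$, the pair $(e,e')$ is independent of $(U,U')$.*

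*Proof.* Put $k=\dim V_n$. Fix $x,x'\in(-\infty,\infty]$ and a Borel set $B\subset\mathbb R^2$. Half-spaces in $\mathbb R^k$ have VC dimension $k+1$. By Sauer's lemma, as $u,u'$ range over $V_n$, the number of sets $S=\{i:u_i\le x,\ u_i'\le x'\}$ is at most $\{\sum_{j\le k+1}\binom nj\}^2=e^{o(n)}$. Hoeffding's inequality and a union bound give

$$E\max_S\Big|n^{-1}\sum_{i\in S}\big[1_B(\varepsilon_i,\varepsilon_i')-P\{(\varepsilon_1,\varepsilon_1')\in B\}\big]\Big|\to0 .$$

So the limit law factorizes on the continuity sets $B\times[-\infty,x]\times[-\infty,x']$, and these determine it. ∎

**Lemma 3.** *Assume Condition 1 and $\dim V_n=o(n)$. Then (C) is equivalent to*
$$E|a_I(\varepsilon)-\psi(\varepsilon_I)|\to0.\tag{6}$$
*Moreover, (C) holds as soon as it holds for one choice of minimizer.*

*Proof.* By (D1), $a_i(\varepsilon)=\psi(\varepsilon_i)$ whenever $|\hat u_i|<|\varepsilon_i|$. So consistency of one minimizer implies (6).

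Conversely, take any minimizer $\hat u$. If $\varepsilon_i$ lies strictly between $0$ and $\hat u_i$, then $|a_i(\varepsilon)-\psi(\varepsilon_i)|=1$. This is an open condition on $(\varepsilon_i,\hat u_i)$. Under (6), every limit $(e,U)$ of $(\varepsilon_I,\hat u_I)$ therefore satisfies $P(0<e<U)+P(U<e<0)=0$. By Lemma 2 this says $E|F(U)-\tau|=0$, so $U=0$. ∎

The next lemma is a design-free form of the asymptotic linearity of rank scores [5].

**Lemma 4.** *Under Conditions 1 and 2, if $\dim V_n=o(n)$, then (C) implies (W) and (N).*

*Proof.* Define the convex function
$$H(t)=Q_V(\varepsilon-tz/\sqrt n)-Q_V(\varepsilon).$$
Its minimizers are the possible values of $\sqrt n\hat\beta$, and its minimum is $-\Delta$. Fix $t$, and put $h=t/\sqrt n$, $y=\varepsilon-hz$ and $d_i=a_i(y)-\psi(y_i)$. First,

$$n^{-1/2}\sum_iz_i\{\psi(\varepsilon_i)-\psi(y_i)\}\xrightarrow{p}f(0)t.\tag{7}$$

Indeed, the mean is $\sqrt n\,E[z_1\{F(hz_1)-F(0)\}]$, which tends to $f(0)t$ by dominated convergence. The variance is at most $E[z_1^2\,1\{|\varepsilon_1|\le|hz_1|\}]\to0$. We now show that $n^{-1/2}\sum_iz_id_i=o_p(1)$.

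*(I) The $d_i$ are small on average.* Let $r=\varepsilon-\hat u(\varepsilon)$. By (4),
$$\sum_i|a_i(y)-a_i(\varepsilon)|\,|r_i|\le|h|\sum_i|z_i|=O_p(\sqrt n).$$
By (C), the law of $r_I$ tends to $F$, which has no atom at $0$. Hence $E|a_I(y)-a_I(\varepsilon)|\to0$. Together with (6) and $P\{\psi(y_1)\ne\psi(\varepsilon_1)\}\to0$, this gives $E|d_I|\to0$.

*(II) The centered part.* Let $g(x)=E(z_1\mid y_1=x)$. Given $y$, the $d_i$ are fixed and the $z_i$ are independent. Therefore
$$E\Big[n^{-1/2}\sum_i\{z_i-g(y_i)\}d_i\Big]^2\le E(z_I^2|d_I|)\to0.$$

*(III) The conditional mean.* Let $d_i(x)$ be $d_i$ with $y_i$ replaced by $x$, and let $p_n(x)=n^{-1}\sum_iE|d_i(x)|\le1$. By (D2), $p_n$ is nonincreasing on $(0,\infty)$ and nondecreasing on $(-\infty,0]$. Since $Ep_n(y_1)=E|d_I|\to0$, it follows that $\sup_{|x|\ge\delta}p_n(x)\to0$ for every $\delta>0$.

Because $Ez_1=0$, the product of $g(x)$ and the density of $y_1$ is $E[z_1\{f(x+hz_1)-f(x)\}]$. Writing TV for total variation, we obtain

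$$\begin{aligned}
E\Big|n^{-1/2}\sum_ig(y_i)d_i\Big|&\le\sqrt n\,E\Big[|z_1|\int|f(x+hz_1)-f(x)|\,p_n(x)\,dx\Big]\\
&\le|t|\,E\big[z_1^2\operatorname{TV}(f;[-\delta-|hz_1|,\delta+|hz_1|])\big]+|t|\operatorname{TV}(f;\mathbb R)\sup_{|x|\ge\delta}p_n(x).
\end{aligned}$$

The upper limit is at most $|t|\operatorname{TV}(f;[-2\delta,2\delta])$. This tends to $0$ with $\delta$, because $f$ is continuous at $0$.

*(IV) Conclusion.* Put $Z_n=n^{-1/2}\sum_iz_i\psi(\varepsilon_i)$, which converges in law to $N(0,\tau(1-\tau))$. By (7), (II) and (III), the subgradient $-n^{-1/2}z^\top a(y)$ of $H$ at $t$ equals $-Z_n+f(0)t+o_p(1)$. Monotonicity in $t$ makes this locally uniform, as in the convexity argument of [14]. So every minimizer of $H$ is $Z_n/f(0)+o_p(1)$, and integration gives $\Delta=Z_n^2/\{2f(0)\}+o_p(1)$. ∎

#### A.1.1 Properties of the anchor-and-pool design

In this part $\tau\le1/2$. Denote the anchor responses of column $j$ by $y_j$, or by $y_j,y_j'$ when $\ell=2$. Put
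$$S_1(y)=\sum_{j\le k}y_j,\qquad S_2(y)=\sum_{j\le k}\min(y_j,y_j'),\qquad S_\ell=S_\ell(\varepsilon).$$

**Lemma 5.** *For $\mathbb X_\ell(k,b)$ under (2), the fit is unique, its value on the pooled rows is $\gamma S_\ell(y)/b$, and*
$$Q_V(y)=1\{\ell=2\}\,\tau\sum_{j\le k}|y_j-y_j'|+\sum_{\rm pooled}\rho\{y_i-\gamma S_\ell(y)/b\}+\sum_{\rm zero}\rho(y_i).\tag{8}$$

*Proof.* Move the $j$th coefficient away from its smallest anchor response. The anchor loss increases at rate at least $\tau$ if $\ell=1$, and at least $\min(2\tau,1-2\tau)$ if $\ell=2$. The pooled loss is Lipschitz in the $\ell_1$ norm of the coefficients, with constant $\gamma(1-\tau)$. By (2), it cannot offset this increase. ∎

**Lemma 6.** *Let the two designs share the errors $\varepsilon_j$. For every random variable $\eta$ and every $t>0$,*
$$\max_{\ell=1,2}E\min(|S_\ell-\eta|,t)\ge c\min\{t,k\,m(t)\}.$$

*Proof.* The function $\min(|\cdot|,t)$ is subadditive, so it suffices to bound $E\min(S_1-S_2,t)$ from below. We have $S_1-S_2=\sum_j\zeta_j$ with $\zeta_j=(\varepsilon_j-\varepsilon_j')_+$. On the event $\varepsilon_j'<0<\varepsilon_j$, we have $\zeta_j\ge\max(|\varepsilon_j|,|\varepsilon_j'|)$. Hence $E\min(\zeta_j,t)\ge\tau m(t)/2$.

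Now use $\min(x,1)\ge1-e^{-x}\ge\min(x,1)/2$ for $x\ge0$. It gives $p:=E(1-e^{-\zeta_1/t})\ge\tau m(t)/(4t)$, and then
$$E\min\{(S_1-S_2)/t,1\}\ge1-(1-p)^k\ge\min(1,kp)/2.\qquad∎$$

**Lemma 7.** *Assume Condition 1, and let $z$ be standard normal. Suppose that, along a subsequence and for each fixed $t$, with $h=t/\sqrt n$,*
$$H(t)=\sum_{i\in\mathcal I_0}\{\rho(\varepsilon_i-hz_i)-\rho(\varepsilon_i)\}+\sum_{i\in\mathcal I_1}\{\rho(\eta_i-h\zeta_i)-\rho(\eta_i)\}+o_p(1).\tag{9}$$
*Suppose also that the following hold for some $\sigma$-fields $\mathcal G_n$.*

*(a) Given $\mathcal G_n$, all variables in the two sums are independent, with $\varepsilon_i\sim F$, $z_i\sim N(0,1)$ and $\zeta_i\sim N(0,v)$ for a fixed $v>0$.*

*(b) We have $|\mathcal I_0|/n\to\theta_0>0$ and $v|\mathcal I_1|/n\to\theta_1>0$, where $\theta_0+\theta_1\le1$.*

*(c) On events $\mathcal A_n\in\mathcal G_n$ with $P(\mathcal A_n)\ge\delta>0$, the conditional densities of the $\eta_i$ are at most $\sup f$ everywhere and at most $\tau^2f(0)$ on $[-1,1]$.*

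*Then (W) and (N) both fail.*

*Proof.* Put $\bar f=f(0)(\theta_0+\tau^2\theta_1)$ and $\sigma^2=\theta_0\tau(1-\tau)+\theta_1\tau^2$. Then

$$\frac{\bar f^{\,2}}{\sigma^2}<\frac{f(0)\bar f}{\tau(1-\tau)}\le\frac{f(0)^2}{\tau(1-\tau)}.\tag{10}$$

Work conditionally on $\mathcal A_n$, and let
$$\tilde Z_n=n^{-1/2}\Big\{\sum_{\mathcal I_0}z_i\psi(\varepsilon_i)+\sum_{\mathcal I_1}\zeta_i\psi(\eta_i)\Big\}.$$
Given $\mathcal G_n$, the $\varepsilon_i$ and the $\eta_i$, this variable is centered normal. Since $|\psi|\ge\tau$, its variance is at least $\sigma^2-o_p(1)$.

By the calculation for (7) and by (c), the sum of the two main terms in (9) has slope at most $-\tilde Z_n+\bar ft+o_p(1)$ at each $t\ge0$. Monotonicity makes this bound locally uniform. Fix $T>0$. On the event $\tilde Z_n>\bar f(T+1)$, integration gives
$$H(T+1)\le H(T)-\bar f/2+o_p(1),\qquad H(T+1)\le-\bar f(T+1)^2/2+o_p(1).$$
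Since $H$ is convex, it follows that, along the subsequence,
$$\liminf P\big(\sqrt n\hat\beta>T,\ \Delta>\bar fT^2/2\big)\ge\delta\,P\{N(0,\sigma^2)>\bar f(T+1)\}.$$

As $T\to\infty$, the logarithm of the right side is asymptotic to $-\bar f^{\,2}T^2/(2\sigma^2)$. Either (W) or (N) would bound the left side by $2\exp[-f(0)\bar fT^2/\{2\tau(1-\tau)\}]$. For large $T$ this contradicts (10). ∎

#### A.1.2 A coupling for the median

The last lemma combines a discrete Hardy inequality, as in [12], with the tensorization of maximal correlation [16].

**Lemma 8.** *Let $F$ be continuous and symmetric, with unbounded support and $A=\sup_{t>0}tP(|\varepsilon_1|>t)<\infty$. There are increasing points $(x_j)_{j\in\mathbb Z}$ tending to $\pm\infty$, an integer variable $J$, and an exchangeable pair $(e,e')$ with marginals $F$ and $e,e'\in(x_{J-1},x_{J+1}]$, such that the following hold.*

*(a) For nondecreasing $g:\mathbb R\to[-\frac12,\frac12]$, put $\mathcal E(g)=E[\{g(e)-g(e')\}(e-e')]$. Then $\mathcal E(g)\le12A$. For $M\ge0$, the event $|J|>M$ contributes at most $12A\{1-g(x_M)+g(x_{-M})\}$.*

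*(b) Let the pairs $(\varepsilon_i,\varepsilon_i')$, $i\le n$, be independent copies of $(e,e')$. Every bounded $G$ with $EG(\varepsilon)=0$ satisfies $EG(\varepsilon)G(\varepsilon')\le\frac{35}{36}EG(\varepsilon)^2$.*

*Proof.* Let $\pi_j=2^{-|j|}/3$, and choose $x_j$ with $F(x_j)=\sum_{i\le j}\pi_i$. Let $P(J=j)=(\pi_j+\pi_{j+1})/2$. Given $J=j$, draw $e$ and $e'$ independently from $F$ conditioned on $(x_{j-1},x_{j+1}]$. Each point lies in exactly two of these intervals, so both marginals are $F$.

(a) The tail bound gives $|x_j|\le A/\pi_j$, so $P(J=j)(x_{j+1}-x_{j-1})\le6A$. The event $J=j$ therefore contributes at most $6A\{g(x_{j+1})-g(x_{j-1})\}$ to $\mathcal E(g)$. Sum over $j$.

(b) Let $g\in L^2(F)$ have conditional mean $g_j$ and variance $v_j$ on $(x_{j-1},x_j]$. A direct calculation gives
$$E\operatorname{Var}\{g(e)\mid J\}=\sum_j\pi_jv_j+\tfrac13\Gamma,\qquad\Gamma=\sum_j\min(\pi_j,\pi_{j+1})(g_{j+1}-g_j)^2.$$
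For $j\ge1$,
$$\pi_j^{1/2}|g_j-g_0|\le\sum_{i=1}^j2^{-(j-i)/2}\pi_i^{1/2}|g_i-g_{i-1}|,$$
and similarly for $j\le-1$. Young's convolution inequality yields $\sum_j\pi_j(g_j-g_0)^2\le(1-2^{-1/2})^{-2}\Gamma\le12\Gamma$. Hence $\operatorname{Var}g(e)\le36\,E\operatorname{Var}\{g(e)\mid J\}$. For centered $g$ this gives
$$0\le Eg(e)g(e')=\operatorname{Var}E\{g(e)\mid J\}\le\tfrac{35}{36}Eg(e)^2.$$
Thus the self-adjoint operator $g\mapsto E\{g(e')\mid e\}$ fixes constants and has norm at most $35/36$ on their orthogonal complement. The same is then true of its $n$-fold tensor power. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 1**

(i) Since $Q_V-Q_{V'}\le D_{V'}$, it suffices to bound $D_{V'}(\varepsilon)$. We use a dual solution computed from uniform surrogate errors that do not reveal the sizes of the large errors.

Choose $c_0>0$ so that $f\ge f(0)/2$ on $[-c_0,c_0]$ and $0<F(-c_0)<F(c_0)<1$. Define $\xi_i$ as follows:

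- if $|\varepsilon_i|\le c_0$, set $\xi_i=F(\varepsilon_i)-\tau$;
- if $\varepsilon_i>c_0$, draw $\xi_i$ afresh, uniformly on $(F(c_0)-\tau,\,1-\tau)$;
- if $\varepsilon_i<-c_0$, draw $\xi_i$ afresh, uniformly on $(-\tau,\,F(-c_0)-\tau)$.

The $\xi_i$ are i.i.d. uniform on $[-\tau,1-\tau]$, and $\psi(\xi_i)=\psi(\varepsilon_i)$. In the first case $|\varepsilon_i|\le2|\xi_i|/f(0)$. In the other two, $|\xi_i|\ge c_0f(0)/2$, and the law of $\varepsilon_i$ given $\xi$ is $F$ conditioned on the corresponding tail. Since $m(t)\ge m(1)>0$, in every case

$$E\{\min(|\varepsilon_i|,t)\mid\xi\}\le C\,m(t)\,|\xi_i|.\tag{11}$$

Let $a(\xi)$ be the dual solution for $V'$, and put $T=\{i:a_i(\xi)\ne\psi(\xi_i)\}$. By (D1) and (D3), $|a_i(\xi)-\psi(\xi_i)|=1$ for all but at most $q$ indices in $T$. So (5) and Lemma 1 give
$$E\sum_{i\in T}|\xi_i|\le ED_{V'}(\xi)+q\le2q.$$
Applying (5) to $\varepsilon$ with the feasible vector $a(\xi)$ gives $D_{V'}(\varepsilon)\le\sum_{i\in T}|\varepsilon_i|$. The set $T$ depends only on $\xi$, so (11) yields
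$$E\min\{D_{V'}(\varepsilon),t\}\le E\sum_{i\in T}\min(|\varepsilon_i|,t)\le2Cq\,m(t).$$

(ii) Take $k=\lfloor(q-1)/2\rfloor\ge q/4$, and let $V$ be the column space of $\mathbb X_\ell(k,1)$. Obtain $V'$ by adding the indicator of the pooled row, whose error we call $\varepsilon_0$. By (8),
$$Q_V(\varepsilon)-Q_{V'}(\varepsilon)=\rho(\varepsilon_0-\gamma S_\ell)\ge\tau\gamma\,|S_\ell-\varepsilon_0/\gamma|.$$
Lemma 6 gives the bound for at least one value of $\ell$. ∎

**Proof of Theorem 2**

(i) Condition (3) implies $q_n=o(n)$. The bound just proved, with $t=n$, gives $D_{V_n}(\varepsilon)=o_p(n)$. By (5), for every $\delta>0$,
$$\frac1n\sum_i|a_i(\varepsilon)-\psi(\varepsilon_i)|\le\frac{D_{V_n}(\varepsilon)}{n\delta}+\frac1n\#\{i:|\varepsilon_i|\le\delta\}.$$
Letting $n\to\infty$ and then $\delta\to0$ proves (6). Lemmas 3 and 4 complete the proof.

(ii) We show that all three properties fail in each of two situations. Both constructions also apply at $\tau=1/2$, with $\ell=1$.

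*Case I: $q_n\ge\delta n$ along a subsequence.* Let $\varphi$ be the characteristic function of $F$. The density of $\varepsilon_0-\gamma\sum_{j\le k}\varepsilon_j$ is at most $(2\pi)^{-1}\int|\varphi(\gamma x)|^k\,dx$. This bound tends to $0$ as $k\to\infty$, because $|\varphi|^2$ is integrable and $|\varphi(x)|<1$ for $x\ne0$. Fix $k$ for which it is below $\tau^2f(0)$.

Choose $\theta>0$ with $\theta k\le\delta$ and $\theta(k+1)<1$. Take $\lfloor\theta n\rfloor$ copies of $\mathbb X_1(k,1)$ on disjoint rows and columns, and fill up with zero rows. The anchor rows are interpolated and form a positive fraction of the sample, so (C) fails.

By (8), equation (9) holds with no remainder. Here $\mathcal I_0$ is the set of zero rows, and each copy supplies one term with
$$\eta=\varepsilon_0-\gamma\sum_{j\le k}\varepsilon_j,\qquad\zeta=z_0-\gamma\sum_{j\le k}z_j.$$
We have $\theta_0=1-\theta(k+1)$ and $\theta_1=\theta(1+\gamma^2k)\le1-\theta_0$. Lemma 7 applies with trivial $\mathcal G_n$.

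*Case II: $q_n=o(n)$, and $P(|S_\ell|>\delta n)\ge\delta$ along a subsequence, where $k=q_n$.* A density of bounded variation vanishes at infinity. So we can fix $\theta\in(0,1)$ such that $f(x)\le\tau^2f(0)$ whenever $|x|\ge\gamma\delta/\theta-1$. Take $\mathbb X_\ell(q_n,b)$ with $b=\lfloor\theta n\rfloor$. On $\mathcal A_n=\{|S_\ell|>\delta n\}$, the pooled fit $\mu_n=\gamma S_\ell/b$ satisfies $|\mu_n|\ge\gamma\delta/\theta$. So (C) fails.

Let $y=\varepsilon-hz$. The variables $|y_j-y_j'|-|\varepsilon_j-\varepsilon_j'|$ are i.i.d. with variance $O(h^2)$. Their mean is also $O(h^2)$, because $z_j-z_j'$ is centered and $\varepsilon_j-\varepsilon_j'$ has a bounded density. Since $q_nh^2\to0$, their sum is $o_p(1)$. So is $h$ times the sum of $z$ over the anchor rows. Using $2\min(x,x')=x+x'-|x-x'|$, we obtain $S_\ell(y)-S_\ell=o_p(1)$.

Replacing $S_\ell(y)$ by $S_\ell$ changes the pooled sum in (8) by at most $\gamma|S_\ell(y)-S_\ell|$. Hence (9) holds, where $\mathcal I_0$ is the set of zero rows, $\mathcal I_1$ is the set of pooled rows, $\eta_i=\varepsilon_i-\mu_n$ and $\zeta_i=z_i$. Lemma 7 applies with $\theta_0=1-\theta$, $\theta_1=\theta$, and $\mathcal G_n$ generated by the anchor errors.

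Finally, suppose $\tau<1/2$ and (3) fails. If $q_n/n\not\to0$, we are in Case I. Otherwise, Lemma 6 with $t=n$ gives $\ell$, $\delta>0$ and a subsequence along which $E\min(|S_\ell|,n)\ge2\delta n$. This implies $P(|S_\ell|>\delta n)\ge\delta$, so we are in Case II. ∎

**Proof of Theorem 3**

(i) If $q_n/n\not\to0$, Case I applies. Suppose instead that $q_n=o(n)$ and $q_nP(|\varepsilon_1|>n)\not\to0$. Let $S_1'=\sum_{j\le q_n}\varepsilon_j'$ be an independent copy of $S_1$. Lévy's inequality for the symmetric variables $\varepsilon_j-\varepsilon_j'$ gives
$$4P(|S_1|>n/2)\ge2P(|S_1-S_1'|>n)\ge P\big(\max_{j\le q_n}|\varepsilon_j-\varepsilon_j'|>n\big).$$
Since the median is zero, $P(|\varepsilon_1-\varepsilon_1'|>n)\ge P(|\varepsilon_1|>n)/2$. So the right side does not tend to zero, and Case II applies with $\ell=1$.

(ii) Necessity follows from (i). For sufficiency, let $\dim V_n=o(n)$. Bounded errors are covered by Theorem 2(i), so assume the support is unbounded. By Lemmas 3 and 4, it suffices to show that $\hat u_I(\varepsilon)\to0$ in probability.

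Take $(\varepsilon,\varepsilon')$ from Lemma 8. Let $c_n$ be the projection onto $[-n^2,n^2]$, and put $y_i=c_n(\varepsilon_i)$ and $y_i'=c_n(\varepsilon_i')$. With probability at least $1-2A/n$, no coordinate is changed. Let $u=\hat u(y)$ and $u'=\hat u(y')$.

Consider any subsequential limit $(e,e',U,U')$ of $(\varepsilon_I,\varepsilon_I',u_I,u_I')$. The pair $(U,U')$ is exchangeable, and is independent of $(e,e')$ by Lemma 2. We must show that $U=0$.

*(I) A correlation bound.* At the median, each $u_i$ is an odd function of $\varepsilon$. So for odd continuous $G:[-\infty,\infty]\to\mathbb R$, the variable $G(u_i)$ is centered. Apply Lemma 8(b), average over $i$, and pass to the limit:

$$EG(U)G(U')\le\tfrac{35}{36}EG(U)^2.\tag{12}$$

This extends to bounded pointwise limits of such $G$. For these functions, $G(U)=G(U')$ almost surely therefore implies $G(U)=0$ almost surely.

*(II) An energy bound.* Define
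$$g_n(x)=n^{-1}\sum_iE\,a_i(y_1,\dots,y_{i-1},c_n(x),y_{i+1},\dots,y_n).$$
By (D2), $g_n$ is nondecreasing with values in $[-\frac12,\frac12]$. Conditioning the $i$th term on $(\varepsilon_i,\varepsilon_i')$ gives
$$\frac1nE\sum_i\{a_i(y)-a_i(y')\}(y_i-y_i')=E\big[\{g_n(e)-g_n(e')\}\{c_n(e)-c_n(e')\}\big]\le\mathcal E(g_n).$$

Let $\Lambda(r,r')=|r|+|r'|$ if $r$ and $r'$ have strictly opposite signs, and let $\Lambda(r,r')=0$ otherwise. This function is nonnegative and lower semicontinuous on $[-\infty,\infty]^2$. By (4), (D1) and the portmanteau theorem,

$$E\Lambda(e-U,e'-U')\le\liminf\mathcal E(g_n)\le12A.\tag{13}$$

*(III) $U$ is finite.* On the event $\{U=+\infty,\ U'<+\infty\}$, we have $e'>U'$ with positive conditional probability, and then $\Lambda=\infty$. By (13) this event is null. So are its three analogues with signs or roles exchanged. Hence $G(U)=G(U')$ for $G=1_{\{+\infty\}}-1_{\{-\infty\}}$. This $G$ is the pointwise limit of $c_n/n^2$, so (I) shows that $U$ and $U'$ are finite.

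*(IV) The right side of (13).* By Helly's theorem, $g_n\to g$ pointwise along a further subsequence. Since $P(e=U)=0$, (D1) shows that for bounded continuous $\phi$,
$$E\phi(e)g_n(e)=E\phi(\varepsilon_I)a_I(y)\to E\phi(e)\psi(e-U).$$
So $g(x)=E\psi(x-U)$ for $F$-almost every $x$. As $U$ is finite and the support is unbounded, $g(\pm\infty)=\pm\frac12$. Use bounded convergence on $|J|\le M$ and Lemma 8(a) on $|J|>M$, and let $M\to\infty$. This gives

$$\mathcal E(g_n)\to\mathcal E(g)=Ew(U),\qquad\text{where }w(x)=\mathcal E\{\psi(\cdot-x)\}\le12A.\tag{14}$$

*(V) The left side of (13).* For fixed real $x,x'$, almost surely
$$\Lambda(e-x,e'-x')=\{\psi(e-x)-\psi(e'-x')\}\{(e-e')-(x-x')\}.$$
The first factor vanishes when $|J|$ is large, so all terms are bounded. Averaging with the version in which $e$ and $e'$ are exchanged gives
$$E[\{\psi(e-x)-\psi(e'-x')\}(e-e')]=\tfrac12\{w(x)+w(x')\}.$$
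Also $E\psi(e-x)=\frac12-F(x)$. By independence of $(e,e')$ and $(U,U')$,
$$E\Lambda(e-U,e'-U')=Ew(U)+E\big[(U-U')\{F(U)-F(U')\}\big].$$

Compare this with (13) and (14), along the further subsequence. The finite term $Ew(U)$ cancels. The remaining integrand is nonnegative, so $F(U)=F(U')$ almost surely. Applying (I) with $G=F-\frac12$ gives $F(U)=\frac12$, that is, $U=0$. ∎

**Proof of Proposition 1**

Condition (2) holds because $0.35<0.4$. The variable $M=\min(\varepsilon_1,\varepsilon_1')$ satisfies $P(M<-x)\sim2/(\pi x)$ and $P(M>x)=O(x^{-2})$. Therefore
$$qP(|M|>n)\to0,\qquad \frac q{n^2}E(M^2;|M|\le n)\to0,\qquad\frac qnE(M;|M|\le n)\to-\frac2\pi .$$
Truncation at $n$ and Chebyshev's inequality give $S_2/n\to-2/\pi$ in probability. By Lemma 5, the pooled fit $\mu_n$ tends to $-1/\pi$.

As in Case II, (9) holds with $\eta_i=\varepsilon_i-\mu_n$, now with $\mathcal I_0$ empty. Condition on the anchor errors and repeat the calculation for (7) at the point $\mu_n$. Since $f$ is continuous,
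$$H(t)=-t\tilde Z_n+f(-1/\pi)\,t^2/2+o_p(1),\qquad\tilde Z_n\xrightarrow{d}N\{0,E\psi^2(\varepsilon_1+1/\pi)\}.$$
By convexity, $\sqrt n\hat\beta=\tilde Z_n/f(-1/\pi)+o_p(1)$ and $\Delta=\tilde Z_n^2/\{2f(-1/\pi)\}+o_p(1)$, which are the stated limits. Numerically, $E\psi^2(\varepsilon_1+1/\pi)\approx0.1872$ and $f(0)/f(-1/\pi)\approx1.369$. ∎

## References

[1] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[2] T. d'Orsi, G. Novikov, and D. Steurer. Consistent regression when oblivious outliers overwhelm. *International Conference on Machine Learning*, 2021. arXiv:2009.14774.

[3] S. P. Ellis and S. Morgenthaler. Leverage and breakdown in $L_1$ regression. *Journal of the American Statistical Association*, 87:143–148, 1992.

[4] I. Gibbs, J. J. Cherian, and E. J. Candès. Correcting the coverage bias of quantile regression. arXiv:2511.00820, 2025.

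[5] C. Gutenbrunner, J. Jurečková, R. Koenker, and S. Portnoy. Tests of linear hypotheses based on regression rank scores. *Journal of Nonparametric Statistics*, 2:307–331, 1993.

[6] X. He, J. Jurečková, R. Koenker, and S. Portnoy. Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58:1195–1214, 1990.

[7] X. He and Q.-M. Shao. On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 73:120–135, 2000.

[8] T. Jacobson, D. Ham, and B. Sherwood. Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347, 2026.

[9] R. Koenker and G. Bassett. Tests of linear hypotheses and $l_1$ estimation. *Econometrica*, 50:1577–1584, 1982.

[10] L. Lei, P. J. Bickel, and N. El Karoui. Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields*, 172:983–1079, 2018. arXiv:1612.06358.

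[11] O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. *Biometrika*, 109, 2022. arXiv:2007.07472.

[12] L. Miclo. An example of application of discrete Hardy's inequalities. *Markov Processes and Related Fields*, 5:319–330, 1999.

[13] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

[14] D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199, 1991.

[15] A. H. Welsh. On M-processes and M-estimation. *The Annals of Statistics*, 17:337–361, 1989.

[16] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28:100–113, 1975.

[17] H. Zhang, Y. Tang, X. Jiang, J. Jiang, and Z. Liu. A fast distributed screening for high-dimensional quantile regression. Manuscript, April 2023.
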